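\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\SOL}{\mathrm{SOL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The number of starting points for generalized tensor equations
with leading structured tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of generalized tensor equations whose leading coefficient is a
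${\rm Z}^+$-tensor has a real solution for every choice of lower-order terms.
We ask how many points, each a continuous function of those terms, are needed
for one of them always to lie within a prescribed distance of a solution.
Let $D$ be the number of lower-order coefficients. We prove that at least
$cD^{\alpha}$ points are needed for every ${\rm Z}^+$-tensor of order $m\ge6$
and dimension $n\ge4$, where $c,\alpha>0$ are absolute constants. For a generic
${\rm Z}^+$-tensor, $D+1$ points suffice. This determines, up to a polynomial,
Vassiliev's covering number for these real systems. The classical cohomological
obstruction vanishes here because the Brouwer degree is one. We replace it by an
obstruction in connective Morava K-theory, which we transfer to polynomial
systems by means of quaternion products.
\end{abstract}

\section{Introduction}\label{Introd}
Let $\A$ be a real tensor of order $m$ and dimension $n$. A system of
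generalized tensor equations (GTEs) with leading tensor $\A$ has the form
\begin{equation}\label{GTE}
\A x^{m-1}+P(x)=0,\qquad P(x)=\A_2x^{m-2}+\cdots+\A_{m-1}x-b .
\end{equation}
Yan, Ling, Ling and He \cite{YLLH} introduced ${\rm Z}^+$-tensors, a class
containing all P-tensors, and showed by degree theory that \eqref{GTE} is always
solvable when $\A$ belongs to it. They computed solutions with a
Levenberg--Marquardt algorithm, which converges quickly near a solution under a
local error bound. They suggested that its failures come from starting too far
from a solution, and closed by asking whether structure can be exploited to
remove the dependence on the starting point.

The most direct way to do so is to compute starting points from the data. One
looks for a few continuous maps $s_1,\dots,s_k$ such that, for each $P$, some
$s_i(P)$ is close to a solution. Polynomial formulas, neural networks with
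continuous activations, and a fixed number of steps of a continuous iteration
all give maps of this kind. We write $\kappa(\A)$ for the least possible $k$.

Numbers of this type originate in Smale's topological complexity of algorithms
\cite{Sm87}. For complex equations and systems, Smale and Vassiliev
\cite{Sm87,Va89,Va94} obtained growing lower bounds from cohomology classes on
the space of regular data which vanish on the covering formed by the solutions.
Much less is known for real equations that are always solvable. For one equation
of odd degree $d\ge3$, Vassiliev \cite{Va96} proved that one branching is
necessary, and that it is sufficient for $d=3,5$. A lower bound logarithmic in
$d$ is stated in \cite{Va11}; we do not use it. In
\cite[Section 2, Problem 2B]{Va15} he asked for the least number of open sets
covering the data of a real system with fixed leading part, each carrying a
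continuous approximate solution. He posed the problem for a quadratic system in
the plane and pointed to its versions in higher degrees and dimensions. For
\eqref{GTE} the cohomological method gives nothing. The solutions, counted with
signs, add up to one, so the signed transfer shows that no nonzero class
vanishes on the covering.

In this paper we show that the number is nevertheless large. Let
$D=n\binom{n+m-2}{n}$ be the dimension of the space of lower-order terms. For
\emph{every} ${\rm Z}^+$-tensor with $m\ge6$ and $n\ge4$ we prove the first
inequality in
\begin{equation}\label{mainineq}
cD^{\alpha}\le\kappa(\A)\le D+1 ,
\end{equation}
with absolute constants $c,\alpha>0$. The second inequality is elementary and
holds for generic ${\rm Z}^+$-tensors, including the unit tensor. Both hold for
Vassiliev's covering number as well. Thus, for generic ${\rm Z}^+$-tensors, the
answer is $m^{\Theta(n)}$ in high order, $n^{\Theta(m)}$ in high dimension, and
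$2^{\Theta(n)}$ when $m$ and $n$ are comparable. Assuming that $\A$ is diagonal,
positive definite or a strong P-tensor does not avoid the lower bound.

The difficulty comes from solutions of opposite index which collide and then
disappear under a small change of the data. We isolate it in a problem about
signed points in $\R^4$: find a point that does not cancel. The configurations
avoiding a given point approximate Eilenberg--MacLane spaces, and much of the
homology of those spaces is invisible to K-theory, as Anderson and Hodgkin
\cite{AH68} discovered. We use a quantitative form of this phenomenon, organized
by a filtration modelled on Vassiliev's simplicial resolutions \cite{Va94}.
Products of quaternion factors, whose degrees were studied by Eilenberg and
Niven \cite{EN44}, then turn signed points into equations. Our error criterion
is the distance to a solution, rather than the residual. For continuous
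functions of one variable, this criterion was studied by Hertling \cite{He96}.

Section \ref{prelim} contains the definitions and the classical results we use.
Section \ref{points} proves the lower bound for signed points. Section
\ref{realize} realizes signed points by GTEs with a prescribed leading tensor.
Section \ref{main} proves \eqref{mainineq}, and Section \ref{Concl} describes
what remains open.

\medskip\noindent{\bf Notation}.
The vector $\A x^{m-1}$ has components
$\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. We write $|\cdot|$ and
$\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The space
of polynomial maps $\R^n\to\R^n$ of degree at most $m-2$ is
$\mathcal P\cong\R^D$, and $\SOL(P)$ is the real solution set of \eqref{GTE}.
We identify $\R^4$ with the quaternions and put $U=(-1,1)^4$. The symmetric
product $\SP^NZ$ is the space of $N$-element multisets in $Z$.

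\section{Preliminaries}\label{prelim}
In this section we define $\kappa(\A)$ and collect the facts from topology that
are needed later.

\begin{definition}[\cite{YLLH}]
The tensor $\A$ is a ${\rm Z}^+$-tensor if $\A x^{m-1}+tx\ne0$ for all $x\ne0$
and $t\ge0$.
\end{definition}

By compactness, such a tensor has a constant $c_0>0$ with
\begin{equation}\label{Zplus}
|sx+t\A x^{m-1}|\ge c_0(s+t)\qquad(|x|=1,\ s,t\ge0).
\end{equation}
Hence $\SOL(P)$ is bounded, locally uniformly in $P$, and the left side of
\eqref{GTE} has Brouwer degree one on large balls. This also settles a question
in \cite[Section 2]{YLLH}: the order $m$ must be even. Otherwise the preimages
of a nonzero regular value of $\A x^{m-1}$ would come in pairs $\pm x$, and the
degree would be even.

\begin{definition}
Let a set $S(y)$ in a Euclidean space be given for each point $y$ of a space
$Y$. Continuous maps $s_1,\dots,s_k$ on $Y$ \emph{locate $S$ within
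$\varepsilon$} if $\min_i\dist(s_i(y),S(y))\le\varepsilon$ for every $y$. We
denote by $\kappa(\A)$ the least number of maps $\mathcal P\to\R^n$ that locate
$\SOL$ within $1$, and put $\kappa(\A)=\infty$ if no finite number does.
\end{definition}

\begin{remark}\label{scale}
Every accuracy $\varepsilon>0$ gives the same number, since replacing $P(x)$ by
$\lambda^{m-1}P(x/\lambda)$ multiplies all solutions by $\lambda$. Vassiliev's
covering number $\kappa^\circ(\A)$ is the least number of open sets covering
$\mathcal P$, on each of which one continuous map locates $\SOL$ within
$\varepsilon$. Shrinking such a cover to a closed one and applying Tietze's
theorem gives $\kappa(\A)\le\kappa^\circ(\A)$.
\end{remark}

Let $p$ be an odd prime. Ordinary homology has coefficients in $\mathbb F_p$.
The Milnor operation $Q_1$ lowers homological degree by $2p-1$, has square zero,
and acts as a derivation on products. We call $\ker Q_1/\operatorname{im}Q_1$
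the \emph{$Q_1$-homology}. It satisfies the K\"unneth formula.

\begin{theorem}[\cite{DT58,St72}]\label{DT}
Let $Z$ have the homotopy type of a connected finite complex. Then
$\pi_i(\SP^\infty Z)\cong\widetilde H_i(Z;\mathbb Z)$ naturally, and
$\SP^NZ\to\SP^\infty Z$ induces isomorphisms on homology in degrees less than
$N$. In particular, $\SP^\infty S^3$ is a $K(\mathbb Z,3)$.
\end{theorem}

\begin{theorem}[\cite{Ca54}]\label{Cartan}
In degrees at most $2p$, the reduced mod $p$ cohomology of $K(\mathbb Z,3)$ is
spanned by the fundamental class $\iota$, and
$Q_1\iota=\pm\beta P^1\iota\ne0$. Consequently the reduced $Q_1$-homology of
$K(\mathbb Z,3)$ vanishes in degrees at most $2p$.
\end{theorem}

\begin{theorem}[Connective Morava K-theory; see \cite{Wu91}]\label{Morava}
There is a homology theory $\K_*=k(1)_*$ with
$\K_*(\mathrm{point})=\mathbb F_p[v]$, $\deg v=2p-2$, and with natural exact
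sequences
\[
\cdots\to\K_{i-2p+2}\xrightarrow{\,v\,}\K_i\xrightarrow{\,\rho\,}H_i
\xrightarrow{\,\partial\,}\K_{i-2p+1}\xrightarrow{\,v\,}\K_{i-1}\to\cdots
\]
in which $\rho\partial$ is a nonzero multiple of $Q_1$.
\end{theorem}

We need the following standard consequence.

\begin{lemma}\label{torsion}
If the $Q_1$-homology of a pair of spaces vanishes in all degrees at most $i$,
then $v$ annihilates its group $\K_i$.
\end{lemma}

\begin{proof}
We use induction on $i$; the groups in negative degrees are zero. For
$\xi\in\K_i$ the class $\rho\xi$ is a $Q_1$-cycle, so
$\rho\xi=\rho\partial\zeta$ for some $\zeta$. Then $\xi-\partial\zeta=v\xi'$
with $\xi'$ of lower degree, and $v\xi'=0$ by induction. Hence
$v\xi=v\partial\zeta=0$.
\end{proof}

\section{Locating a point that does not cancel}\label{points}
In this section we prove a lower bound for multisets, and then pass to ordered
tuples of signed points. Fix $k\ge1$ and an odd prime $p$ with $k<p\le3k$. Put
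\[
N=4pk,\qquad Y=\SP^{N+1}U\times\SP^NU .
\]
The space $Y$ is contractible. For $c=(c_+,c_-)\in Y$, let $\supp c$ be the set
of points occurring in $c_+$ or $c_-$. It is continuous in $c$ for the Hausdorff
metric.

We identify a probability measure on $\R^4$ having at most $k$ atoms with its
vector of moments of degree at most $2k$, which lies in some $\R^d$. Polynomials
of this degree interpolate arbitrary values at $2k$ points, so the
identification is injective. By compactness it is an embedding on measures
supported in $\overline U$. These polynomials also interpolate values and
gradients at $k$ points. Therefore, for $1\le j\le k$, the measures with exactly
$j$ atoms, all in $U$, form an embedded smooth submanifold $B_j\subset\R^d$ of
dimension $5j-1$. In $X=Y\times\R^d$ consider the closed sets
\[
Z_j=\{(c,\mu):\mu\text{ is a probability measure on }\supp c
\text{ with at most }j\text{ atoms}\},
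\]
so that $\emptyset=Z_0\subset Z_1\subset\cdots\subset Z_k$.

\begin{lemma}\label{layer}
Let $1\le j\le k$ and $i_j=d+(j-1)(2p-2)$. Then $v$ annihilates
$\K_{i_j}(X\setminus Z_{j-1},X\setminus Z_j)$.
\end{lemma}

\begin{proof}
By Lemma \ref{torsion}, it suffices to show that the $Q_1$-homology of this pair
vanishes in degrees at most $i_j$. Let $\nu$ be a tubular neighborhood of $B_j$,
regarded as a vector bundle of rank $e=d-5j+1$. The set $Z_j\setminus Z_{j-1}$
is closed in $Y\times\nu$. By excision we may replace our pair by
\[
\bigl(Y\times\nu,\ (Y\times\nu)\setminus(Z_j\setminus Z_{j-1})\bigr).
\]
This is a locally trivial bundle of pairs over $B_j$, because small motions of
the atoms extend to isotopies of $U$. Over a measure with atoms
$a_1,\dots,a_j$ its fiber is
\[
(Y,A_1\cup\cdots\cup A_j)\times(\R^e,\R^e\setminus0),
\qquad A_t=\{c:a_t\notin\supp c\}.
\]
Pull the bundle back to the covering of $B_j$ on which the atoms are ordered.
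Call the resulting total pair $T$, and the pulled-back vector bundle
$\widetilde\nu$. As $p\nmid j!$, the homology of the original pair is a direct
summand of $H_*(T)$, compatibly with $Q_1$. So it is enough to treat $T$.

Let $L=\SP^{N+1}S^3\times\SP^NS^3$, and let $CL$ be the open cone on $L$, with
vertex $o$. Radial projection from $a_t$ defines a map $A_t\to L$. Using
$\dist(a_t,\supp c)$ as the cone coordinate, we obtain a map of pairs
$(Y,A_t)\to(CL,CL\setminus o)$ that depends continuously on $a_t$. Together
these maps give a bundle map
\begin{equation}\label{compare}
T\longrightarrow(CL,CL\setminus o)^j\times
(\widetilde\nu,\widetilde\nu\setminus0).
\end{equation}

For nonempty $S\subset\{1,\dots,j\}$, put $U_S=U\setminus\{a_t:t\in S\}$. Then
$\bigcap_{t\in S}A_t=\SP^{N+1}U_S\times\SP^NU_S$. The space $U_S$ is homotopy
equivalent to a wedge of $3$-spheres, and the radial projections identify
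$H_3(U_S;\mathbb Z)$ with $\mathbb Z^S$. By Theorem \ref{DT}, the map
$\bigcap_{t\in S}A_t\to L^S$ is a homology isomorphism in degrees less than $N$.
Both $Y$ and $(CL)^j$ are contractible. By Mayer--Vietoris induction, the
mapping cone of $(Y,\bigcup A_t)\to(CL,CL\setminus o)^j$ has no homology in
degrees less than $N$. The Serre spectral sequence now shows that
\eqref{compare} is a homology isomorphism in degrees at most $e+N-2$. Since
\[
i_j+2p-1=e+j(2p+3)\le e+3pk\le e+N-2 ,
\]
it induces an isomorphism on $Q_1$-homology in degrees at most $i_j$.

The homology of $L$ agrees with that of $K(\mathbb Z,3)^2$ in degrees at most
$4p-1$. By Theorem \ref{Cartan} and the K\"unneth formula, the reduced
$Q_1$-homology of $L$ vanishes below degree $2p+1$. That of
$(CL,CL\setminus o)$ therefore vanishes below degree $2p+2$. The pair
$(\widetilde\nu,\widetilde\nu\setminus0)$ has no homology below degree $e$. So
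the $Q_1$-homology of the right side of \eqref{compare} vanishes below degree
\[
e+j(2p+2)=i_j+(2p-1-j).
\]
This exceeds $i_j$ because $j<p$.
\end{proof}

\begin{theorem}\label{multiset}
There is $\varepsilon>0$ such that no $k$ continuous maps $Y\to\R^4$ locate
$c\mapsto\supp c$ within $\varepsilon$.
\end{theorem}

\begin{proof}
For closed $Z\subset X$ write $\K_*(X|Z)=\K_*(X,X\setminus Z)$. Let
$B\subset\R^d$ be a closed ball containing the $1$-neighborhood of every $B_j$.
Then $\K_*(X|Y\times B)$ is a free $\mathbb F_p[v]$-module on a class $\theta$
of degree $d$. Let $\theta_j$ be its restriction to $\K_d(X|Z_j)$.

We claim that $v^j\theta_j=0$ for $0\le j\le k$. This is clear for $j=0$. If it
holds for $j-1$, the exact sequence
\[
\K_{i_j}(X\setminus Z_{j-1},X\setminus Z_j)\to\K_{i_j}(X|Z_j)
\to\K_{i_j}(X|Z_{j-1})
\]
shows that $v^{j-1}\theta_j$ comes from the first group. Lemma \ref{layer} then
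gives $v^j\theta_j=0$.

For $0<\eta\le1$, let $Z^\eta\subset Y\times B$ consist of the $(c,\mu)$ with
$\mu$ at distance at most $\eta$ from the fiber of $Z_k$ over $c$. These sets
are closed, and their complements increase to $X\setminus Z_k$ as $\eta\to0$.
Homology commutes with increasing unions of open sets. Hence $v^k\theta$ already
restricts to zero in $\K_*(X|Z^\eta)$ for some $\eta$, which we fix.

Suppose that $s_1,\dots,s_k$ locate the support within $\varepsilon$. Put
\[
w_t(c)=\max\{0,\,2\varepsilon-\dist(s_t(c),\supp c)\},\qquad
\mu(c)=\frac{\sum_tw_t(c)\,\delta_{s_t(c)}}{\sum_tw_t(c)} .
\]
This is a continuous map $Y\to\R^d$. Moving each atom by less than
$2\varepsilon$ gives a measure on $\supp c$. So, if $\varepsilon$ is small in
terms of $k$ and $\eta$ alone, the graph $\Gamma$ of $\mu$ lies in $Z^\eta$. The
restriction $\K_*(X|Y\times B)\to\K_*(X|\Gamma)$ is an isomorphism, and it
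factors through $\K_*(X|Z^\eta)$. This forces $v^k\theta=0$, a contradiction.
\end{proof}

Multiplying quaternion factors will require the points to be ordered. A multiset
cannot be ordered continuously, but we can arrange an ordering after adding
points that cancel.

\begin{definition}
Let $\sigma_1,\dots,\sigma_M\in\{\pm1\}$ have sum $1$. For
$z=(z_1,\dots,z_M)\in\overline U^M$, the set of \emph{uncancelled points} is
\[
E(z)=\Bigl\{a\in\R^4:\sum_{l:\,z_l=a}\sigma_l\ne0\Bigr\}.
\]
\end{definition}

\begin{theorem}\label{ordered}
There is an absolute constant $C_0$ with the following property. For every
$k\ge1$ there are $M\le C_0k^4$, signs $\sigma_1,\dots,\sigma_M$ with sum $1$,
and $\varepsilon'>0$, such that no $k$ continuous maps $\overline U^M\to\R^4$
locate $E$ within $\varepsilon'$.
\end{theorem}

\begin{proof}
Take $\varepsilon$ from Theorem \ref{multiset}. The space
$\overline Y=\SP^{N+1}\overline U\times\SP^N\overline U$ is the quotient of a
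cube of dimension $g=4(2N+1)$ by a group of coordinate permutations. Repeated
barycentric subdivision of the cube gives a triangulation of $\overline Y$ in
which every closed simplex $\Delta$ has a continuous lift
$o_\Delta:\Delta\to\overline U^{2N+1}$; see \cite[Section III.1]{Br72}. We take
it so fine that supports vary by at most $\varepsilon/2$ on each simplex.

Let $t_u(c)$ be the barycentric coordinate of $c$ at a vertex $u$, and let
$\eta=1/(2g+2)$. Define $\widetilde c$ to have barycentric coordinates
proportional to $\max\{0,t_u(c)-\eta\}$. It is continuous in $c$ and lies in the
smallest simplex containing $c$. For each simplex put
\[
\lambda_\Delta(c)=\max\Bigl\{0,\ \min\bigl\{\eta,\min_{u\in\Delta}t_u(c)\bigr\}
-\max_{u\notin\Delta}t_u(c)\Bigr\}.
\]
This is positive for the smallest simplex containing $c$, and for at most one
simplex of each dimension. If it is positive, then $\widetilde c\in\Delta$.
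Define continuous functions
\[
\lambda_i=\frac{\sum_{\dim\Delta=i}\lambda_\Delta}{\max_\Delta\lambda_\Delta},
\quad\Lambda_i=\max_{l\le i}\lambda_l\quad(0\le i\le g),\qquad
\mu_i=\min\{\lambda_i,\Lambda_{i-1}\}\quad(1\le i\le g).
\]

Form a tuple $z(c)$ from $2g+1$ blocks of $2N+1$ points each, namely
\[
\lambda_i(c)\,o_\Delta(\widetilde c)\quad(0\le i\le g),\qquad
\mu_i(c)\,o_\Delta(\widetilde c)\quad(1\le i\le g).
\]
Here $\Delta$ is the $i$-simplex with $\lambda_\Delta(c)>0$. If there is none,
all points of the block are put at the origin. Each block is continuous in $c$.
In blocks of the first kind, give the first $N+1$ points the sign $+1$ and the
others $-1$. In blocks of the second kind, use the opposite signs. The signs add
up to $1$, and the length is $M=(2N+1)(16N+9)=O(k^4)$.

Write $[t]$ for the formal signed sum of points obtained by scaling every point
of $\widetilde c_+-\widetilde c_-$ by $t$. The pairs
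$\{\lambda_i,\Lambda_{i-1}\}$ and $\{\mu_i,\Lambda_i\}$ coincide as multisets.
Therefore the signed sum of the points of $z(c)$ telescopes:
\[
\sum_{i=0}^g[\lambda_i]-\sum_{i=1}^g[\mu_i]=[\Lambda_g]=[1].
\]
Thus $E(z(c))\subset\supp\widetilde c$. If $k$ maps located $E$ within
$\varepsilon'=\varepsilon/2$, their compositions with $c\mapsto z(c)$ would
contradict Theorem \ref{multiset}.
\end{proof}

\section{Realization by generalized tensor equations}\label{realize}
In this section we attach to each $z\in\overline U^M$ a system of GTEs whose
solutions, after an arbitrarily small change of the data, all lie close to
uncancelled points. Fix signs $\sigma_1,\dots,\sigma_M$ with sum $1$, so that
$M$ is odd. For a quaternion $u$ write $u^{[1]}=u$ and $u^{[-1]}=\bar u$.
Define a polynomial map $\R^4\to\R^4$ by
\[
G_z(q)=(1+|q|^2)^{8M}f_1(q)\cdots f_M(q),\qquad
f_l(q)=|q-z_l|^4(q-z_l)^{[\sigma_l]} .
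\]
It belongs to the affine space $\mathcal G$ of polynomial maps of degree $21M$
with leading form $|q|^{21M-1}q$. We measure distances in $\mathcal G$ by a norm
$\|\cdot\|$ on the coefficients. Note that
\begin{equation}\label{size}
|G_z(q)|\ge\prod_{l=1}^M|q-z_l|^5 .
\end{equation}

\begin{lemma}\label{remove}
Let $z\in\overline U^M$, and let $S\subset\R^4\setminus E(z)$ be compact. There
are $G\in\mathcal G$ arbitrarily close to $G_z$ such that $|G|>\frac12|G_z|$
on $S$.
\end{lemma}

\begin{proof}
Call $a$ cancelled if $a\in\{z_1,\dots,z_M\}\setminus E(z)$. For such a point,
let $l_1<\cdots<l_{2j}$ be the indices with $z_l=a$; half of them have each
sign. Let $g_0$ be the value at $a$ of the product of the factors before
$f_{l_1}$. For $1\le i\le 2j$, let $g_i$ be the value at $a$ of the product of
the factors strictly between $f_{l_i}$ and $f_{l_{i+1}}$, or after $f_{l_i}$ if
$i=2j$. Empty products equal $1$, and all the $g_i$ are nonzero. Choose unit
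quaternions $o_i$ with $\operatorname{Re}o_i\ge0$ and $o_i^2g_i=|g_i|$. With
$u=q-a$ and $\delta>0$, replace $f_{l_i}$ by
\[
u^{[\sigma_{l_i}]}\bigl(|u|^2+\delta o_i\bigr)^2 .
\]
Doing this at every cancelled point gives $G^\delta\in\mathcal G$, and
$G^\delta\to G_z$ as $\delta\to0$. Since $\operatorname{Re}o_i\ge0$, we have
$\bigl||u|^2+\delta o_i\bigr|\ge|u|^2$. Hence $|G^\delta|\ge|G_z|$ everywhere.

Let $g_i^\delta$ be defined like $g_i$, using the modified factors. For a unit
quaternion $w$, the direction of $G^\delta(a+tw)$ tends, as $t\downarrow0$ and
uniformly in $w$, to
\[
\frac{g_0^\delta}{|g_0^\delta|}\prod_{i=1}^{2j}
\Bigl(w^{[\sigma_{l_i}]}o_i^2\frac{g_i^\delta}{|g_i^\delta|}\Bigr).
\]
As $\delta\to0$, this converges uniformly to $n_a:=g_0/|g_0|$, because
$\prod_iw^{[\sigma_{l_i}]}=1$. So, for each small $\delta$, every cancelled
point $a$ has an open neighborhood on which
$\langle G^\delta,n_a\rangle\ge\frac34|G^\delta|$.

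Choose a polynomial map $W$ of degree less than $M$ with $W(a)=n_a$ at every
cancelled point. Shrink the neighborhoods so that $\langle W,n_a\rangle>0$ on
them. For $\delta'>0$, the map $G=G^\delta+\delta'W$ satisfies
$|G|>\frac34|G^\delta|\ge\frac12|G_z|$ on these neighborhoods. The rest of $S$
is compact, and $|G^\delta|\ge|G_z|>0$ on it. The required inequality therefore
holds there too when $\delta'$ is small.
\end{proof}

To reduce the degree $21M$, we store monomials in $q$ as additional unknowns, in
the manner of Kronecker substitution.

\begin{definition}
Integers $r\ge2$ and $\ell\ge1$ \emph{fit} $(m,n)$ if
\[
\text{(a)}\ \ 4\ell\le n\ \text{ and }\ 4\ell(r-1)\le m-4,\qquad\text{or}\qquad
\text{(b)}\ \ \ell r^4\le n\ \text{ and }\ \ell\le m-4 .
\]
\end{definition}

\begin{proposition}\label{embed}
Let $\A$ be a ${\rm Z}^+$-tensor of order $m\ge6$ and dimension $n\ge4$. Suppose
that $r,\ell$ fit $(m,n)$ and $r^\ell>21M$. Then there are a compact cube
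$I\subset\R^4$ and a continuous map $(z,G)\mapsto P(z,G)\in\mathcal P$, defined
for $z\in\overline U^M$ and $G\in\mathcal G$ with $\|G-G_z\|\le1$, such that
every solution $(q,y)\in\R^4\times\R^{n-4}$ of the corresponding system satisfies
\begin{equation}\label{trap}
q\in I,\qquad |G(q)|\le\tfrac12|G_z(q)| .
\end{equation}
\end{proposition}

\begin{proof}
Put $h=m-4$, which is even and at least $2$. Write $x=(q,y)$.

\emph{Step 1: the system.} In case (a), store the monomials $q_i^{r^j}$ with
$0\le j<\ell$. In case (b), store the monomials $q^{r^je}$ with $0\le j<\ell$
and $0\ne e\in\{0,\dots,r-1\}^4$. There are at most $n$ of them, and they
include $q_1,\dots,q_4$. Order them by degree. Each one after the first four is
a product of at most $h$ earlier ones: $r$ in case (a), and two in case (b).
Expansion in base $r$ shows that every monomial of degree less than $r^\ell$ is
a product of at most $h$ stored ones.

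Assign the coordinates of $y$ to the stored monomials after the first four, and
assign zero to any coordinates left over. Call the resulting vector $y^0(q)$. It
is the unique solution of a triangular system $y=\pi(x)$, where each $\pi_i$ is
zero or a product of at most $h$ variables preceding $y_i$. Every polynomial map
$G$ of degree at most $21M$ has a lift $\widehat G(x)$ of degree at most $h$,
linear in $G$, with $\widehat G(q,y^0(q))=G(q)$. For $\gamma,\eta>0$ and
$\tau\ge1$, consider
\begin{equation}\label{system}
F_G(x):=\bigl(\widehat G(x),\ \tau(y-\pi(x))\bigr)+\gamma|x|^hx
+\eta\A x^{m-1}=0 .
\end{equation}
After division by $\eta$, this is a system \eqref{GTE} with leading tensor $\A$.

\emph{Step 2: no distant solutions.} Let $\mathcal G_2\subset\mathcal G$ be the
compact set of maps within distance $2$ of some $G_z$. Choose $R>1$ so that
$\langle G(q),q\rangle>0$ whenever $|q|\ge R$ and $G\in\mathcal G_2$. Put
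$I=[-R,R]^4$, choose $R'>\max_I|y^0|$, and let $\Omega$ be the interior of
$I\times\{|y|\le R'\}$. We claim that for every $\gamma>0$ there is $\tau\ge1$
such that, for all small $\eta$ and all $G\in\mathcal G_2$, every solution of
\eqref{system} lies in $\Omega$.

First let $\eta=0$. The first four equations give
$\gamma|x|^h|q|\le C(1+|x|^h)$, so $|q|\le\max\{1,2C/\gamma\}$. The other
equations say that
\[
y=\frac{\tau}{\tau+\gamma|x|^h}\,\pi(x),
\]
so $|y_i|\le|y_i^0(q)|$ by induction on $i$. The solutions are thus bounded
independently of $\tau$ and $G$. Any limit of solutions as $\tau\to\infty$
satisfies $y=y^0(q)$ and $G(q)+\gamma|x|^hq=0$ for some $G\in\mathcal G_2$. It
therefore has $|q|<R$ and lies in $\Omega$. This proves the claim for $\eta=0$
and a large $\tau$, which we fix.

For $\eta\ge0$, inequality \eqref{Zplus} gives
\[
\bigl|\gamma|x|^hx+\eta\A x^{m-1}\bigr|\ge c_0\gamma|x|^{h+1}.
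\]
The remaining terms of \eqref{system} are $O(1+|x|^h)$. So the solutions are
bounded independently of $\eta$ and $G$, and the claim follows by compactness.

\emph{Step 3: elimination of $y$.} On $\overline\Omega$, the last $n-4$
equations, divided by $\tau$, are an $O(\gamma+\eta)$ perturbation of
$y-\pi(x)=0$, together with their derivatives. The unperturbed equations have a
unipotent Jacobian in $y$ and the unique solution $y^0(q)$. For small
$\gamma+\eta$, the implicit function theorem and compactness show that the
solutions in $\overline\Omega$ form a smooth graph $y=y(q)$ over $I$. This graph
does not depend on $G$. Let $\Theta(G)(q)$ be the first four components of
$F_G(q,y(q))$. Then $\Theta$ is affine in $G$, and
\begin{equation}\label{close}
\|\Theta(G)-G\|_{C^{20M}(I)}\le C(\gamma+\eta)(1+\|G\|),
\end{equation}
with $C$ independent of $\gamma$, $\eta$ and $\tau\ge1$.

\emph{Step 4: correction at the points $z_l$.} Let $J_{z,i}$ be Hermite
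interpolation in the variable $q_i$ at the nodes $z_{1,i},\dots,z_{M,i}$, each
repeated five times. Put $J_z=J_{z,1}J_{z,2}J_{z,3}J_{z,4}$. This is a
projection onto the space $\mathcal V$ of polynomial maps of degree less than
$5M$ in each variable. By the integral formula for divided differences
\cite{dB05}, $J_zf$ is continuous in $z$, also where nodes coincide, and
$\|J_zf\|\le C\|f\|_{C^{20M}(I)}$. Write
$1-J_z=\sum_i(1-J_{z,i})J_{z,i+1}\cdots J_{z,4}$. Newton's remainder formula and
\eqref{size} give, for $q\in I$,
\begin{equation}\label{newton}
|f(q)-J_zf(q)|\le C\|f\|_{C^{20M}(I)}\sum_{i=1}^4\prod_{l=1}^M|q_i-z_{l,i}|^5
\le4C\|f\|_{C^{20M}(I)}|G_z(q)| .
\end{equation}

For $\|G-G_z\|\le1$, consider the equation
\[
J_z\bigl(\Theta(G+V)-G\bigr)=0,\qquad V\in\mathcal V .
\]
It is affine in $V$. By \eqref{close}, its linear part differs from the identity
by $O(\gamma+\eta)$, and its constant term is $O(\gamma+\eta)$. For small
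$\gamma+\eta$ it has a unique solution $V=V(z,G)=O(\gamma+\eta)$, continuous in
$(z,G)$. Since $\deg V<20M$, we then have $G+V\in\mathcal G_2$. The map
$f=\Theta(G+V)-G$ satisfies $J_zf=0$ and $\|f\|_{C^{20M}(I)}=O(\gamma+\eta)$.
By \eqref{newton}, for small $\gamma+\eta$,
\[
|\Theta(G+V)-G|\le\tfrac12|G_z|\quad\text{on }I .
\]

The smallness requirements in Steps 3 and 4 are uniform in $z$, $G$ and $\tau$.
Choose $\gamma$ small, then $\tau$ as in Step 2, and then $\eta$ small. Define
\[
P(z,G)=\eta^{-1}F_{G+V(z,G)}-\A x^{m-1}.
\]
Every solution lies in $\Omega$ and satisfies $\Theta(G+V)(q)=0$. This gives
\eqref{trap}.
\end{proof}

\section{The number of starting points}\label{main}
We now combine the two preceding sections.

\begin{theorem}\label{mainthm}
There are absolute constants $c,\alpha>0$ with the following property. Let $\A$
be a ${\rm Z}^+$-tensor of order $m\ge6$ and dimension $n\ge4$, and let
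$D=n\binom{n+m-2}{n}$.
\begin{itemize}
\item[(i)] We have $\kappa^\circ(\A)\ge\kappa(\A)\ge cD^\alpha$. Moreover,
\[
\kappa(\A)\ge c_n\,m^{\lfloor n/4\rfloor/4}\qquad\text{and}\qquad
\kappa(\A)\ge c'_m\,n^{(m-4)/16},
\]
where $c_n>0$ depends only on $n$ and $c'_m>0$ only on $m$.
\item[(ii)] If $\A x^{m-1}=0$ has no nonzero complex solution, then
$\kappa(\A)\le\kappa^\circ(\A)\le D+1$.
\end{itemize}
\end{theorem}

The hypothesis in (ii) says that a resultant is nonzero. It holds for generic
tensors and for the unit tensor.

\begin{proof}
(i) We first prove that
\begin{equation}\label{radix}
\kappa(\A)\ge\bigl(r^\ell/(21C_0)\bigr)^{1/4}
\qquad\text{whenever $r,\ell$ fit $(m,n)$.}
\end{equation}
Suppose instead that $k=\kappa(\A)$ satisfies $21C_0k^4<r^\ell$. Take $M$, the
signs and $\varepsilon'$ from Theorem \ref{ordered}, and take $P(z,G)$ from
Proposition \ref{embed}. By Remark \ref{scale}, there are $k$ maps
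$s_1,\dots,s_k$ that locate $\SOL$ within $\varepsilon'$. Let $s'_i(z)$ consist
of the first four coordinates of $s_i(P(z,G_z))$. These maps are continuous on
$\overline U^M$.

Fix $z$. Lemma \ref{remove} gives a sequence $G^{(t)}\to G_z$ with
$|G^{(t)}|>\frac12|G_z|$ on $\{q\in I:\dist(q,E(z))\ge1/t\}$. By \eqref{trap},
every solution $(q,y)$ for the data $P(z,G^{(t)})$ has $\dist(q,E(z))<1/t$.
One of the points $s_i(P(z,G^{(t)}))$ is within $\varepsilon'$ of such a
solution. Letting $t\to\infty$, we obtain
\[
\min_i\dist(s'_i(z),E(z))\le\varepsilon' .
\]
As $z$ was arbitrary, this contradicts Theorem \ref{ordered} and proves
\eqref{radix}.

For fixed $n$, use (a) with $\ell=\lfloor n/4\rfloor$ and
$r=1+\lfloor(m-4)/(4\ell)\rfloor$. For fixed $m$, use (b) with $\ell=m-4$ and
$r=\lfloor(n/\ell)^{1/4}\rfloor$. These choices give the two displayed bounds.
The cases with $r<2$ are absorbed in $c_n$ and $c'_m$, since $\kappa(\A)\ge1$.

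For the uniform bound, let $u=\min\{m,n\}$, $w=\max\{m,n\}$ and
$\ell=\lceil u/32\rceil$. Then $4\ell\le n$ and $\ell\le m-4$. Either $\ell=1$
and $u\le32$, or $\ell\le u/16$. Put
\[
r=1+\Bigl\lfloor\frac{m-4}{4\ell}\Bigr\rfloor\ \text{ if }m\ge n,\qquad
r=\bigl\lfloor(n/\ell)^{1/4}\bigr\rfloor\ \text{ if }m<n .
\]
Apart from finitely many pairs $(m,n)$, we have $r\ge2$, the integers $r,\ell$
fit $(m,n)$, and $\log r\ge c_1\log(2w/u)$ for an absolute constant $c_1>0$.
On the other hand, $D\le w\binom{u+w}{u}\le w(2ew/u)^u$, so
$\log D\le C_1u\log(2w/u)$. Hence $\ell\log r\ge c_1(32C_1)^{-1}\log D$, and
\eqref{radix} gives $\kappa(\A)\ge cD^\alpha$. The exceptional pairs are
absorbed in $c$.

(ii) Fix $P$. The complex projective solution set misses the hyperplane at
infinity, so it is finite. The local degrees of the real solutions add up to
one, so some solution $x_P$ has nonzero local degree. Every system in a
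neighborhood of $P$ then has a solution within distance $1$ of $x_P$. These
neighborhoods cover $\mathcal P\cong\R^D$. By Ostrand's theorem \cite{Os65},
the cover has an open refinement which is the union of $D+1$ families of
pairwise disjoint sets. On the union of each family, the corresponding points
$x_P$ define a locally constant map that locates $\SOL$ within $1$.
\end{proof}

\begin{corollary}
Let $\A$ be a ${\rm Z}^+$-tensor of order $m\ge6$ and dimension $n\ge4$, and
let $\varepsilon>0$ be arbitrary.
\begin{itemize}
\item[(i)] For any continuous maps $s_1,\dots,s_k:\mathcal P\to\R^n$ with
$k<cD^\alpha$, there is a nonempty open set of data on which every $s_i(P)$ is
farther than $\varepsilon$ from every solution, and every real solution has a
nonsingular Jacobian.
\item[(ii)] A finite computation tree using real constants, addition,
subtraction, multiplication and binary comparisons, which returns a point within
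$\varepsilon$ of $\SOL(P)$ for every $P$, has at least $cD^\alpha-1$ branching
nodes.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By Theorem \ref{mainthm} and Remark \ref{scale}, all $k$ distances exceed
$\varepsilon$ at some $P$. This condition is open, because the solution sets are
locally uniformly bounded and have closed graph. The data with only nonsingular
real solutions form an open set, which is dense by Sard's theorem applied
to $b$.

(ii) The output at each leaf is a polynomial in the data. These polynomials
locate $\SOL$ within $\varepsilon$, so there are at least $\kappa(\A)$ leaves.
\end{proof}

The systems in (i) satisfy a local error bound at every solution. The failure
therefore occurs even on systems where the local convergence theory of
\cite{YLLH} applies.

\section{Conclusion}\label{Concl}
A leading ${\rm Z}^+$-tensor guarantees that a system of GTEs is solvable. For
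$m\ge6$ and $n\ge4$, it does not allow a solution to be located by a short list
of continuous starting points. The list must be at least as long as a fixed
power of the number of coefficients, and for generic leading tensors a list of
length $D+1$ is enough.

We have not determined the best exponent $\alpha$, and our theorem does not
cover $m=4$ or $n\le3$. The lower bound concerns the distance to a solution. It
makes no claim about finding a small residual, or about algorithms whose outputs
are not drawn from a fixed finite list of globally continuous maps, such as
adaptive path following. Is $\kappa(\A)$ of order $D$ for the unit tensor of
fixed dimension $n\ge4$ and large even order?

\end{document}
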